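\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}
\def\Prob{\mathbb P}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\Q{\mathcal Q}

\title{Community Detection with Arbitrary Auxiliary Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edges of a real network are shaped by many attributes besides community membership, and a statistical model of those attributes is seldom available. This paper studies two communities in a graph whose edge probabilities also depend on auxiliary latent variables. These variables are independent of the communities, but their alphabet, dimension, joint law, and effect on the edges are all unknown to the detector. We assume logarithmic expected degrees, edge probabilities at most $\exp(-(\log\log n)^3)$, a common expected fraction of within-community edges at every node, and an expansion condition. The auxiliary variables may create polynomially many eigenvectors that are stronger than the community eigenvector. We give a polynomial-time algorithm that outputs $O(\log n)$ labelings, one of which is exactly correct, down to the exact recovery threshold of the block model with the same degrees. The labels of $\log_2\log n+\omega(1)$ random nodes then identify the correct one. The threshold, the order of the list size, and the number of labels are all optimal over this class of models. The main tool is an entropy-regularized convex program that confines the community vector to a subspace of logarithmic dimension without estimating the auxiliary variables.
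\end{abstract}

\section{Introduction}
In community detection, a hidden partition of the nodes is inferred from the edges of a graph. For the binary stochastic block model with edge probabilities $a\frac{\log n}{n}$ and $b\frac{\log n}{n}$, exact recovery has a sharp threshold at $(\sqrt a-\sqrt b)^2=2$~\cite{ABH,MNS}, and semidefinite programming attains it~\cite{HWX}. The threshold is also known for any fixed number of blocks, with known or unknown parameters~\cite{AS,AS2}.

In these models the communities account for all dependence among the edges. Esmaeili and Nosratinia~\cite{EN} pointed out that this is unrealistic. They introduced auxiliary latent variables, which influence the edges while being independent of the communities, and asked how such variables affect exact recovery. Their auxiliary variable has a fixed finite alphabet, which is binary in their semidefinite programs. In the situations that motivate the question, however, it stands for everything the analyst has left out of the model, such as residence, occupation, and interests. It may be high dimensional and impossible to estimate, and it may influence the graph more strongly than the communities do.

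This paper treats auxiliary variables for which no model is given. An adversary who does not see the communities chooses two edge probabilities for every pair of nodes, one for each value of the product of their labels, subject to three conditions stated in Section~\ref{sec:model}. The detector sees only the graph. Two obstacles arise. First, an auxiliary attribute can look exactly like a community, so the detector must be allowed to return a list. Second, the community eigenvector can be hidden among $n^{0.99}$ others, and enumerating that eigenspace takes exponential time.

We show that both obstacles can be overcome with no loss in the threshold. A polynomial-time algorithm returns $O(\log n)$ labelings that include the true one (Theorem~\ref{thm:main}), and $\log_2\log n+\omega(1)$ revealed labels select it (Corollary~\ref{cor}). Neither quantity can be reduced (Theorem~\ref{thm:list}). When the auxiliary variables act multiplicatively, the algorithm works down to the threshold of the best detector that knows them (Theorem~\ref{thm:converse}). For that class, the worst-case cost of knowing nothing about the auxiliary variables is therefore $\log_2\log n+O(1)$ bits.

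Several lines of earlier work are related. For hidden geometric variables, spectral methods have been analyzed under specific kernels~\cite{PP,ABD,AL}, and sharp thresholds are known when the positions are observed~\cite{GNW,GJ}. Semirandom models allow an adversary to make changes that favor the planted partition~\cite{FK,HWX,BJK} or to corrupt a small part of the graph~\cite{LM}. The model of~\cite{MMV} allows much more general graphs, but its guarantee concerns the cost of the returned cut. Our adversary controls the placement of all edges and can create many cuts sparser than the planted one. Kapralov, Trevisan, and Wrzos-Kaminska~\cite{KTW} recover logarithmically many overlapping cuts in subsampled hypercubes, in exponential time. To our knowledge, no polynomial bound on the list size was known in our setting, even without a limit on computation.

We borrow several ideas. Lists resolved by a few verified samples appear in~\cite{CSV}. Our convex program resembles stochastic neighbor embedding~\cite{HR}, and its dual is related to graph densification~\cite{HST} and to boosting proofs of regularity lemmas~\cite{TTV}. Subspace enumeration comes from~\cite{Kolla,ABS}, and the control of data-dependent choices by mutual information follows~\cite{RZ}. The new ingredient is that the program must spend a constant part of a logarithmic trace budget on any direction that is independent of the remaining features.

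Notation: Throughout, $\ell\triangleq\log n$. For $f,g\in\mathbb R^n$ we use the \emph{normalized} inner product $\langle f,g\rangle=\frac1n\sum_if_ig_i$ and its norm $\|f\|$. The element-wise product is $f*g$, and $\sign(0)=0$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. $\Pi_U$ is the orthogonal projection onto $U$, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. The positive constants $C,c$ and all asymptotic notation depend only on the parameters $\eps,K$ below. ``With high probability'' means with probability $1-o(1)$.

\section{System Model}\label{sec:model}
The community vector $x$ is uniform on $\{\pm1\}^n$. The auxiliary variable $y$ is any random object independent of $x$. It determines two symmetric matrices $p^+,p^-$ of probabilities with zero diagonal. Given $(x,y)$, the edges $A_{ij}$ are independent, with probability $p^+_{ij}$ if $x_i=x_j$ and $p^-_{ij}$ otherwise. With $w\triangleq(p^++p^-)/2$ and $\delta\triangleq(p^+-p^-)/2$,
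\[
\Prob(A_{ij}=1\mid x,y)=w_{ij}+\delta_{ij}x_ix_j,\qquad |\delta_{ij}|\le w_{ij}.
\]
Define
\[
d_i\triangleq\sum_jw_{ij},\qquad W_{ij}\triangleq\frac{w_{ij}}{\sqrt{d_id_j}},\qquad \Gamma_{ij}\triangleq\frac{\delta_{ij}}{\sqrt{d_id_j}},\qquad h_i\triangleq\sqrt{d_i/\ell}.
\]
Fix $\eps\in(0,1)$ and $K\ge2/\eps$, and put $\gamma\triangleq1/K$ and $p_*\triangleq\exp(-(\log\ell)^3)$. The model is \emph{admissible} if the following hold for all $i,j$, with high probability over $y$:
\begin{itemize}
\item[(A1)] $\ell/K\le d_i\le K\ell$ and $w_{ij}\le p_*$.
\item[(A2)] $|\sum_j\delta_{ij}-\eps d_i|\le K\sqrt\ell$.
\item[(A3)] The second largest eigenvalue of $\Gamma$ is at most $\eps-\gamma$.
\end{itemize}
Condition (A1) permits edge probabilities that are $n^{1-o(1)}$ times their average. Condition (A2) says that each node expects a fraction of about $(1+\eps)/2$ of its edges to stay in its community. Condition (A3) says that the pairs carrying community information form an expander. Some connectivity is needed, since each component of a disconnected $\delta$ can be flipped separately.

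The model is \emph{multiplicative} if $\delta=\eps w$. Then (A2) is automatic, and (A3) asks that $W$ have a spectral gap. The recovery threshold is expressed through
\[
R\triangleq\sum_{i=1}^ne^{-\eta d_i},\qquad \eta\triangleq1-\sqrt{1-\eps^2}.
\]
Conditions on $R$ are also understood to hold with high probability over $y$. In the ordinary block model, $R=n^{1-(\sqrt a-\sqrt b)^2/2+o(1)}$.

\begin{Example}
A multiplicative model satisfying (A1) and $w_{ij}\ge c\ell/n$ for $i\ne j$ is admissible for a suitable $K$. Thus $w$ may be a uniform background plus any kernel of latent positions that respects (A1), in any dimension and with any dependence among the positions.
\end{Example}

\begin{Example}\label{ex:many}
Let $y$ assign the nodes evenly to the vertices of a regular weighted expander on $m\le n^{0.99}$ vertices. Let $w_{ij}$ be proportional to the weight between $y_i$ and $y_j$, and let $\delta=\eps w$. If loops carry a fixed fraction larger than $(1+\eps)/2$ of the weight at each vertex, then $W$ has $m$ eigenvalues above the community eigenvalue $\eps$.
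\end{Example}

\begin{Example}
The binary model of~\cite{EN}, with rates $q_0,\dots,q_3$ and balanced $y$, has $\eps=(q_0-q_1+q_2-q_3)/(q_0+q_1+q_2+q_3)$. It is admissible when $0<\eps<1$ and $q_2>q_3$, and it need not be multiplicative. Here $R=n^{1-\eta_2+o(1)}$, where $\eta_2$ is the exponent defined in~\cite{EN}.
\end{Example}

\section{Limits of Optimal Detection}
The first limit applies even when the auxiliary variables are revealed.

\begin{Theorem}\label{thm:converse}
Consider a multiplicative model satisfying (A1), with $R\ge n^{1/K}$. Any list of at most $\exp(n^{1/(2K)})$ labelings computed from $(A,y)$ contains $x$ with probability $o(1)$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

The second limit applies when they are hidden, however far the model is above the threshold.

\begin{Theorem}\label{thm:list}
For every $\eps\in(0,1)$, every $a>0$, and all sufficiently large $K$, there is an admissible multiplicative model with $d_i=(a+o(1))\ell$ in which the following hold, even for detectors that know the model but not $y$.
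\begin{itemize}
\item A list of $s$ labelings computed from $A$ contains $x$ or $-x$ with probability at most $3s/\ell+o(1)$.
\item A detector that sees $A$ and the labels of $t$ nodes, chosen at random or by the detector, outputs $\pm x$ with probability at most $3\cdot2^t/\ell+o(1)$.
\end{itemize}
\end{Theorem}
\begin{proof}See Appendix~\ref{app:list}.\end{proof}

\begin{Remark}
This ambiguity already occurs with one binary auxiliary variable. If $q_1=q_2$ in~\cite{EN} and $x,y$ have the same prior, then $x$ and $y$ are exchangeable given the graph. Recovery of a single labeling with unknown $y$, as stated there, therefore needs an additional identifiability hypothesis. We use no result of~\cite{EN} in our proofs.
\end{Remark}

\section{Convex Programming Results}
The algorithm uses only $A$, $\eps$, and $K$.

\subsection{Reducing to logarithmic dimension}
Let $\hat d_i$ be the degree of node $i$, truncated to $[\ell/K,K\ell]$. Put
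\[
\hat h_i\triangleq\sqrt{\hat d_i/\ell},\qquad B_{ij}\triangleq A_{ij}/\sqrt{\hat d_i\hat d_j}.
\]
Let $U$ be the span of the eigenvectors of $B$ with eigenvalue at least $\eps-\gamma/3$. It nearly contains $x*h$, but its dimension can be polynomial in $n$, as in Example~\ref{ex:many}.

Form a set $L$ by keeping each node independently with probability $\theta\triangleq\exp(-(\log\ell)^{5/2})$. Put
\[
\kappa\triangleq2K^2,\qquad\sigma\triangleq\frac{\eps}{4K},\qquad\beta_0\triangleq\frac{\sigma}{8K^4}.
\]
Let $\nu$ be the uniform distribution on ordered pairs of distinct nodes of $L$. Let $\Q$ be the set of distributions $q$ on these pairs whose two marginals give each node mass at most $\kappa/(\theta n)$. Write $q(M)=\sum_{i,j}q_{ij}M_{ij}$, and define the convex function
\[
\Psi(M)\triangleq\max_{q\in\Q}\{q(M)-D(q\|\nu)\}.
\]
The program is
\begin{align}
M^*=\ &\underset{M}{\arg\min}\ \ F(M)\triangleq\Psi(M)-\frac\sigma n\Tr M+\frac{\|M\|_F^2}{2n^2}\nonumber\\
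&\text{subject to}\quad M\succeq0,\quad M=\Pi_UM\Pi_U.\label{eq:program}
\end{align}
Let $S$ be the span of the eigenvectors of $M^*/n$ with eigenvalue at least $\beta_0$.

\begin{Theorem}\label{thm:subspace}
In every admissible model, with high probability,
\[
\dim S\le\frac{2\ell}{\sigma\beta_0}\qquad\text{and}\qquad\dist(x*h,S)=o(1).
\]
\end{Theorem}
\begin{proof}See Appendix~\ref{app:subspace}.\end{proof}

\subsection{Recovering $x$ when $y$ is unknown}
An almost correct labeling cannot in general be repaired by majority voting, because its errors may fill a tightly knit auxiliary class. We therefore alternate a spectral filter with clipping. Define the polynomial
\[
\phi_k(t)\triangleq\Prob\Big\{\Bin\Big(k,\frac{t+3}6\Big)\ge k\,\frac{\eps-\gamma/2+3}6\Big\},\qquad t\in[-3,3].
\]
It has degree at most $k$, and the absolute values of its coefficients sum to at most $C^k$. It takes values in $[0,1]$ on $[-3,3]$, and Hoeffding's inequality gives
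\begin{equation}\label{eq:filter}
\phi_k\le e^{-ck}\ \text{ on }[-3,\eps-2\gamma/3],\qquad\phi_k\ge1-e^{-ck}\ \text{ on }[\eps-\gamma/3,3].
\end{equation}
Put $\rho\triangleq\eps^2/1024$, and fix a constant $k_0$ for which the error in~\eqref{eq:filter} is at most $\rho$. Let $T(f)$ be the vector $(1+4\rho)\phi_{k_0}(B)f$ with its $i$th entry clipped to $[-\hat h_i,\hat h_i]$. Define
\[
\Phi(z)\triangleq\sign\big(B\,T^{\lceil\ell^2\rceil}(z*\hat h)\big).
\]
The algorithm has four steps.
\begin{enumerate}
\item Compute $S$. Return an empty list if $\Q$ is empty or $\dim S>3\ell/(\sigma\beta_0)$.
\item For each $f$ in an $\alpha$-net of $\{f\in S:\|f\|\le2\sqrt K\}$, form the candidate $\Phi(\sign f)$. Here $\alpha$ is a small constant.
\item Let $\mathcal C$ consist of the candidates $z\in\{\pm1\}^n$ that satisfy
\[
\Phi(z)=z,\qquad\dist(z*\hat h,U)\le\ell^{-1/3},\qquad\|\Pi_{S'}z\|^2\ge\tfrac12,
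\]
where $S'\triangleq\diag(\hat h)^{-1}S$.
\item Return those $z\in\mathcal C$ for which $|\langle z,z'\rangle|\le\ell^{-3/5}$ for all $z'\in\mathcal C\setminus\{z,-z\}$.
\end{enumerate}

\begin{Theorem}\label{thm:main}
The algorithm runs in time $n^{C}$ and returns at most $C\log n$ labelings. In every admissible model with $R\le n^{-1/K}$, one of them equals $x$ with high probability.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Selecting $x$ from the list}
\begin{Corollary}\label{cor}
In every admissible model with $R\le n^{-1/K}$, the following can be done in polynomial time with high probability.
\begin{itemize}
\item If $y$ is unknown and the labels of $t$ independently and uniformly drawn nodes are revealed, where $t-\log_2\log n\to\infty$, then $x$ is recovered exactly.
\item If $y$, and hence $w$, is known, then $x$ is recovered exactly up to a global sign, with no revealed labels.
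\end{itemize}
\end{Corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\section{Discussion}
The proof of Theorem~\ref{thm:subspace} has three parts.
\begin{enumerate}
\item The true edge distribution has divergence at most $2\ell$ from $\nu$ and makes every direction of $U$ positively correlated. This bounds the trace of $M^*/n$ by $O(\ell)$.
\item On the sample $L$, the part of $M^*$ orthogonal to the community direction carries $o(|L|)$ information about the labels. A perturbation bound would not suffice here, since the noise has norm of order $\ell^{-1/2}$ and the trace can be of order $\ell$.
\item A pair distribution fitted to that part is therefore neutral toward $x$. Putting weight $t$ on the community direction costs $O(t^2)$ and earns $\sigma t$, so this direction receives constant weight. Only $O(\ell)$ orthogonal directions can do so.
\end{enumerate}

The threshold is optimal in the following sense. By Theorem~\ref{thm:converse}, it is sharp for each admissible multiplicative model, and hence in the worst case over admissible models. A particular non-multiplicative model may be recoverable beyond it by a detector that learns which edges are more informative~\cite{AS}. The bound $p_*$ excludes graphs in which some pairs are joined with constant probability. The results are asymptotic, and the exponent of the running time is large.

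\section{Conclusion}
Under (A1)--(A3), independence from the communities is enough to separate auxiliary latent variables from them in polynomial time, with no model of those variables. The classical exact recovery threshold survives, and the remaining ambiguity is $\Theta(\log n)$ labelings in the worst case. It remains open to remove (A2), to allow constant edge probabilities, and to treat more than two communities.

\appendices

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
In all appendices, a quantity is \emph{negligible} if it is $O(p_*^c)$ for some constant $c>0$. It stays negligible when multiplied by a fixed power of $\ell$ or $1/\theta$. Except in Appendix~\ref{app:list}, we condition on a value of $y$ that satisfies the hypotheses.

Keep each node with probability $\ell^{-2}$. By Chebyshev's and Hoeffding's inequalities, some outcome $\mathcal T$ satisfies
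\[
\sum_{i\in\mathcal T}e^{-\eta d_i}\ge\frac R{2\ell^2},\qquad\max_i\sum_{j\in\mathcal T}w_{ij}\le\frac{2K}\ell.
\]
Fix this set and reveal $x$ outside it. With high probability, $\sum_{j\notin\mathcal T}w_{ij}x_j$ is negligible for every $i$. Assume that this holds.

Given $x$, the numbers of neighbors of $i\in\mathcal T$ outside $\mathcal T$ with the same and the opposite label are independent Bernoulli sums with means $(1\pm\eps)d_i/2+O(1/\ell)$. A Bernoulli sum with mean $\mu=\Theta(\ell)$ and parameters $p_j\le2p_*$ equals $r=O(\ell)$ with probability at least
\[
\frac{(\mu-2rp_*)^r}{r!}\prod_j(1-p_j)=(1-o(1))\frac{e^{-\mu}\mu^r}{r!}.
\]
By Stirling's formula, both counts equal $r_i\triangleq\lfloor d_i\sqrt{1-\eps^2}/2\rfloor$ with probability at least $ce^{-\eta d_i}/\ell$. These events are independent over $i\in\mathcal T$, and independent of the edges inside $\mathcal T$.

Call $i$ \emph{ambiguous} if both counts equal $r_i$ and $i$ has no neighbor in $\mathcal T$. The last requirement fails with probability $O(1/\ell)$. By Chebyshev's and Markov's inequalities, there are at least $cR/\ell^3$ ambiguous nodes with high probability. They are determined by $A$ and the revealed labels.

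Fix any values of the labels in $\mathcal T$ and flip an ambiguous node $i$. The likelihood of its edges is unchanged. The log-likelihood of its non-edges changes by
\[
2\eps x_i\sum_{j:A_{ij}=0}w_{ij}x_j+O\Big(\sum_jw_{ij}^2\Big)=o(1).
\]
Thus each value of $x_i$ has posterior probability at most $2/3$ given all other labels. Every labeling of $\mathcal T$ then has posterior probability at most $(2/3)^{cR/\ell^3}$. Summing over the list proves the theorem.

\section{Proof of Theorem~\ref{thm:list}}\label{app:list}
We use a multiplicative attribute graph~\cite{KL}. Let $m=\lfloor\frac14\log_2n\rfloor$, which is at least $\ell/3$ for large $n$. Let $y^1,\dots,y^{m-1}$ be independent and uniform in $\{\pm1\}^n$, and set
\[
w_{ij}=\frac{a\ell}n\prod_{r<m}(1+\eps y_i^ry_j^r)\quad(i\ne j),\qquad\delta=\eps w.
\]
Then $w_{ij}\le a\ell n^{-3/4}$. For $E\subseteq\{1,\dots,m-1\}$, let $\chi_E$ be the element-wise product of the $y^r$ with $r\in E$. We have
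\[
w=\frac{a\ell}n\Big(\sum_E\eps^{|E|}\chi_E\chi_E^T-(1+\eps)^{m-1}\mathbf I\Big).
\]
There are at most $n^{1/4}$ vectors $\chi_E$. With high probability, distinct ones have inner product at most $n^{-2/5}$ in absolute value. Hence $d_i=a\ell(1+O(n^{-3/20}))$, and the second eigenvalue of $\Gamma$ is $\eps^2+o(1)$. So the model is admissible for large $K$.

The law of $A$ is symmetric in $x,y^1,\dots,y^{m-1}$. We may therefore draw $m$ uniform vectors $z^1,\dots,z^m$, draw $A$, and only then set $x=z^J$ for an independent uniform index $J$. With high probability these vectors are distinct up to sign. A list of size $s$ then succeeds for at most $s$ values of $J$. Given $A$ and its own randomness, a detector that reads $t$ labels has at most $2^t$ possible outputs, so it succeeds for at most $2^t$ values of $J$.

\section{Concentration and Spectral Structure}\label{app:prelim}
Define
\[
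X\triangleq\diag(x),\qquad P\triangleq W+X\Gamma X,\qquad s\triangleq\frac{x*h}{\|h\|}.
\]
Note that $\|\Gamma\|\le\|W\|=1$, that $0\le P_{ij}\le2W_{ij}$, and that $|s_i|\le K$. The row sums of $W$ are at most $K$. Let $V$ be the span of the eigenvectors of $W$ whose eigenvalues have absolute value at least $1/\ell$. This space does not depend on $x$.

Call a matrix with $n$ rows and $O(n)$ columns \emph{flat} if its norm is $O(1)$ and its rows have negligible Euclidean length. The matrices $W,\Gamma,P$ are flat by (A1). Since $\Pi_V\preceq\ell^2W^2$, the matrix $\Pi_V$ is flat and $(\dim V)/n$ is negligible.

We use two matrix inequalities. First, a symmetric matrix with independent centered entries bounded by $1$, and with row variances summing to $O(\ell)$, has norm $O(\sqrt\ell)$ with high probability~\cite[Cor.~3.12, Rem.~3.13]{BvH}. Second, if $Y_1,Y_2$ are fixed flat matrices and the $\xi_i$ are independent and centered with $|\xi_i|\le1/\theta$, then with high probability
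\begin{equation}\label{eq:flat}
\|Y_1^T\diag(\xi)Y_2\|\ \text{ is negligible.}
\end{equation}
Indeed, the matrix Bernstein inequality~\cite[Thm.~1.6]{Tropp} bounds this norm by $C(\sqrt{v\ell}+r\ell)$, where $v$ is the matrix variance of the sum of rank-one terms and $r$ bounds their norms. Flatness makes both $v$ and $r$ negligible.

\begin{Lemma}\label{lem:conc}
Let $\zeta_i\triangleq|\hat h_i-h_i|+\min\{1,|(Ax)_i-\eps d_ix_i|/\ell\}$. With high probability:
\begin{itemize}
\item[(a)] $\|WX\Pi_V\|$, $\|\Gamma X\Pi_V\|$, and $\|\Pi_Vs\|$ are negligible.
\item[(b)] All degrees are $O(\ell)$, and $\|\hat h-h\|+\|B-P\|=O(\ell^{-1/2})$.
\item[(c)] $\|B\zeta\|_\infty=o(1)$.
\item[(d)] If $R\le n^{-1/K}$, then $\min_ix_i(Ax)_i\ge c\ell$.
\end{itemize}
\end{Lemma}
\begin{proof}
Part (a) is~\eqref{eq:flat} with $\xi=x$.

(b) The degree bound follows from Chernoff's inequality. With high probability, $\sum_jw_{ij}x_j$ and $\sum_j\delta_{ij}x_j$ are negligible for all $i$. Fix such an $x$. The degree of $i$ then has mean $d_i+o(1)$, and $(Ax)_i$ has mean $\eps d_ix_i+O(\sqrt\ell)$. Center these two sums and split each into its terms with $j<i$ and $j>i$. This gives variables $Y_{1,i},\dots,Y_{4,i}$ of variance $O(\ell)$ with
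\[
\zeta_i^2\le\frac C\ell+C\sum_{r=1}^4\min\{1,Y_{r,i}^2/\ell^2\}.
\]
For fixed $r$, the $Y_{r,i}$ are independent over $i$. Since $W$ is flat, Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:local}
\max_j\sum_iW_{ij}\zeta_i^2\le C/\ell,\qquad\|\zeta\|^2\le C/\ell.
\end{equation}
Let $\Lambda=\diag(h_i/\hat h_i)$. The first matrix inequality above, applied to $A-\E[A|x]$, gives $\|B-\Lambda P\Lambda\|=O(\ell^{-1/2})$. By Cauchy--Schwarz and~\eqref{eq:local},
\[
\|(\Lambda-\mathbf I)Pf\|^2\le\frac Cn\sum_{i,j}\zeta_i^2W_{ij}f_j^2\le\frac C\ell\|f\|^2.
\]
Hence $\|\Lambda P\Lambda-P\|=O(\ell^{-1/2})$.

(c) Let $\zeta^{(i)}$ be computed after deleting the edges at $i$, so that $|\zeta_j^{(i)}-\zeta_j|\le C/\ell$ for $j\ne i$. The event $\sum_jW_{ij}\zeta_j^{(i)}\le C\ell^{-1/2}$ is implied by~\eqref{eq:local} and does not involve the edges at $i$. On this event, given the other edges, $\sum_jA_{ij}\zeta_j^{(i)}$ is a sum of independent bounded nonnegative terms with mean $O(\sqrt\ell)$. By Chernoff's inequality, it exceeds $\ell/\sqrt{\log\ell}$ with probability at most $\exp(-c\ell\sqrt{\log\ell})=o(1/n)$.

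(d) Here we also average over $x$. Given $x_i$, the terms $x_ix_jA_{ij}$ are independent and equal $\pm1$ with probabilities $p_{ij}^\pm/2$. Choose $t$ with $e^{2t}=(1+\eps)/(1-\eps)$. By (A2),
\[
\log\E e^{-tx_i(Ax)_i}\le\frac12\sum_j\big[p_{ij}^+(e^{-t}-1)+p_{ij}^-(e^t-1)\big]=-\eta d_i+O(\sqrt\ell).
\]
So the probability that $x_i(Ax)_i<\ell/(2Kt)$ for some $i$ is at most $Rn^{1/(2K)+o(1)}=o(1)$.
\end{proof}

Let $Z\triangleq V+\mathrm{span}(s)$. Let $U'\supseteq U$ be the span of the eigenvectors of $B$ with eigenvalue at least $\eps-2\gamma/3$.

\begin{Lemma}\label{lem:spec}
On the event of Lemma~\ref{lem:conc}:
\begin{itemize}
\item[(a)] $\|(B-W)\Pi_V\|$, $\dist(s,U)$, and $\|(\mathbf I-\Pi_Z)\Pi_{U'}\|$ are $O(\ell^{-1/2})$.
\item[(b)] There is a unit vector $u\in U$ with $\|u-s\|=o(1)$ and the following property. For every $f\in U_0\triangleq U\cap u^\perp$ there is $v(f)\in V$ with $\|v(f)\|\le2\|f\|$ and
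\[
\|f-\phi_k(B)v(f)\|\le Ce^{-ck}\|f\|\quad\text{for all }k.
\]
\item[(c)] $\Pi_U$ is flat, and so is $\phi_k(B)\Pi_V$ for $k=O(\log\ell)$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) The first bound follows from Lemma~\ref{lem:conc}(a),(b). By (A2), $\|\Gamma h-\eps h\|=O(\ell^{-1/2})$. Also $\|Ws\|\le\|\Pi_Vs\|+1/\ell$. Thus $\|Bs-\eps s\|=O(\ell^{-1/2})$, which gives the second bound. Since $W$ preserves $V$ and $s$ is nearly orthogonal to $V$, we also obtain $\|(\mathbf I-\Pi_Z)B\Pi_Z\|=O(\ell^{-1/2})$.

By (A3), the leading eigenvector of $\Gamma$ is within $O(\ell^{-1/2})$ of $h/\|h\|$. If $f\perp Z$, then $f\perp V$ and $Xf\perp h$, so $\langle f,Bf\rangle\le(\eps-\gamma+o(1))\|f\|^2$. The spectrum of $B$ compressed to $Z^\perp$ thus lies at least $\gamma/4$ below the spectrum of $B$ on $U'$. The Davis--Kahan $\sin\Theta$ theorem~\cite{DK} gives the third bound.

(b) By (a), the operator $\Pi_{U'}\Pi_Z\Pi_{U'}$ on $U'$ is within $o(1)$ of the identity. For $f\in U$, put $g=\Pi_Z(\Pi_{U'}\Pi_Z\Pi_{U'})^{-1}f$. Then $g-f\perp U'$ and $\|g-f\|=o(\|f\|)$. Write $g=v(f)+\tau(f)s$ with $v(f)\in V$. Both coefficients are linear in $f$. We have $\|v(f)\|\le2\|f\|$ and $\tau(f)=\langle f,s\rangle+o(\|f\|)$. Since $\|B\|\le3$, \eqref{eq:filter} gives
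\begin{equation}\label{eq:krylov}
\|f-\phi_k(B)(v(f)+\tau(f)s)\|\le Ce^{-ck}\|f\|.
\end{equation}
The vector in $U$ that represents the functional $\tau$ is within $o(1)$ of $s$. Normalize it to obtain $u$. Then $\tau$ vanishes on $U_0$.

(c) The row sums of $B$ are $O(1)$, so the absolute row sums of $\phi_k(B)$ are at most $C^k$. This proves the second claim. If $f\in U$ has Euclidean length one, then~\eqref{eq:krylov} and the flatness of $\Pi_V$ give $|f_i|\le Ce^{-ck}+C^kp_*^c$. Taking $k$ to be a small constant times $\log(1/p_*)$ makes this negligible.
\end{proof}

\section{Proof of Theorem~\ref{thm:subspace}}\label{app:subspace}
Fix $k=O(\log\ell)$ so that the factor $Ce^{-ck}$ in Lemma~\ref{lem:spec}(b) is at most $\ell^{-2}$. Define
\[
\|f\|_L^2\triangleq\frac1{\theta n}\sum_{i\in L}f_i^2,\qquad|M|_\Q\triangleq\max_{q\in\Q}|q(M)|.
\]
The definition of $\Psi$ and Cauchy--Schwarz give
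\begin{equation}\label{eq:lip}
|\Psi(M)-\Psi(M')|\le|M-M'|_\Q,\qquad|fg^T|_\Q\le\kappa\|f\|_L\|g\|_L.
\end{equation}

\subsection{The sample and the trace bound}
\begin{Lemma}\label{lem:sample}
With high probability, $|L|=(1+o(1))\theta n$ and the following hold.
\begin{itemize}
\item[(a)] For all $f\in U$, $v\in V$, and $t\in\mathbb R$, the vector $g=f+\phi_k(B)v+ts$ satisfies
\[
\|g\|_L^2\le\|g\|^2+\ell^{-4}(\|f\|^2+\|v\|^2+t^2).
\]
\item[(b)] Some $q^\circ\in\Q$ satisfies $q^\circ(ff^T)\ge2\sigma\|f\|^2$ for all $f\in U$.
\end{itemize}
\end{Lemma}
\begin{proof}
Condition on $(x,A)$, and let $\Xi=\diag(\mathbf 1_L)/\theta$. Part (a) is~\eqref{eq:flat} with $\diag(\xi)=\Xi-\mathbf I$ and $Y_1=Y_2=[\Pi_U,\ \phi_k(B)\Pi_V,\ s/\sqrt n]$.

For (b), take $q^\circ$ proportional to $P$ on $L\times L$. The row sums of $P$ lie between $(1-o(1))/K$ and $(1+o(1))K$. By Hoeffding's inequality, restricting the columns to $L$ multiplies every row sum by $(1+o(1))\theta$. Hence $q^\circ\in\Q$, and its normalizing constant is at most $(1+o(1))K\theta^2n$.

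By~\eqref{eq:flat}, $\|P(\Xi-\mathbf I)\Pi_U\|$ is negligible. Since $\Xi P\Xi-P=\Xi P(\Xi-\mathbf I)+(\Xi-\mathbf I)P$ and $\|\Xi\|\le1/\theta$, we get $\|\Pi_U(\Xi P\Xi-B)\Pi_U\|=o(1)$. Therefore
\[
q^\circ(ff^T)\ge\frac{\eps-\gamma/3-o(1)}K\|f\|^2\ge2\sigma\|f\|^2.\qedhere
\]
\end{proof}

As $\nu\in\Q$, we have $F(0)=0$. As $D(q^\circ\|\nu)\le2\ell$, every feasible $M$ has $F(M)\ge\sigma\Tr M/n-2\ell$. Thus
\begin{equation}\label{eq:trace}
\Tr M^*/n\le2\ell/\sigma,
\end{equation}
which proves the bound on $\dim S$.

Let $\mu$ be the largest eigenvalue of $M^*/n$. If $\mu>0$, let $f\in U$ be a corresponding unit eigenvector. For $0<t\le\mu$, \eqref{eq:lip} and Lemma~\ref{lem:sample}(a) give
\[
0\le F(M^*-tff^T)-F(M^*)\le(2\kappa+\sigma-\mu)t+t^2/2.
\]
Hence $\mu\le2\kappa+\sigma$. We can therefore write
\begin{equation}\label{eq:blocks}
M^*=M_0+bu^T+ub^T+\beta uu^T,
\end{equation}
where $M_0\succeq0$ has range in $U_0$, $b\in U_0$, $\|b\|\le C$, and $0\le\beta\le C$. It remains to show that $\|b\|=o(1)$ and $\beta\ge2\beta_0-o(1)$.

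\subsection{The neighborhoods of the sample carry little information}
Explore the graph breadth-first from $L$. For each node within distance $k$ of $L$, query all pairs containing it that have not yet been queried. Let $\mathcal N$ be the transcript. It contains every walk of length at most $k$ from $L$ and the degrees of all nodes on such walks. Consequently $(L,\mathcal N,v)$ determines the restriction of $\phi_k(B)v$ to $L$.

\begin{Lemma}\label{lem:info}
The conditional mutual information satisfies $I(x_L;\mathcal N\mid L)=o(\theta n)$.
\end{Lemma}
\begin{proof}
The information is at most the expected divergence of the law of $\mathcal N$ given $(L,x_L)$ from its law in a graph with independent edges of probabilities $w_{ij}$. Apply the chain rule over queries. A query of $\{i,j\}$, made while processing $i$, contributes at most
\[
\frac{\delta_{ij}^2m_{ij}^2}{w_{ij}(1-w_{ij})}\le2w_{ij}|m_{ij}|,\qquad m_{ij}\triangleq\E[x_ix_j\mid L,x_L,\text{past queries}].
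\]
Let $\mathcal X$ be the set of nodes within distance $k+1$ of $L$. If $j$ is in $L$ or has already been discovered, then $j\in\mathcal X$, and we use $|m_{ij}|\le1$. Otherwise all past queries involving $j$ were non-edges to processed nodes $i'$. Given the past and all labels other than $x_j$, the log-odds of $x_j$ are then at most $4\sum_{i'}w_{i'j}$ in absolute value. Hence $|m_{ij}|\le2\sum_{i'\in\mathcal X}w_{i'j}$. With $\bar w\triangleq w+w^2$, where $w^2$ is the matrix square, this yields
\[
I(x_L;\mathcal N\mid L)\le4\,\E\sum_{i,j\in\mathcal X}\bar w_{ij}.
\]
The entries of $\bar w$ are $O(\ell p_*)$ and its row sums are $O(\ell^2)$.

For $i,j\in\mathcal X$, choose paths of length at most $k+1$ from $L$ to each. The probability that two vertex-disjoint such paths exist is at most $(\theta\sum_{r\le k+1}(2K\ell)^r)^2$. These pairs contribute at most $\theta^2n(C\ell)^{2k+4}$.

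If the paths meet, then $i$ and $j$ lie within distance $2k+2$ of one node of $L$. The maximum degree $\Delta$ satisfies $\Prob(\Delta\ge t)\le n2^{-t}$ for $t\ge C\ell$. So the expected number of these pairs is at most $\theta n\,\E(1+\Delta)^{4k+4}\le\theta n(C\ell)^{4k+4}$.

The total is at most $\theta n(\theta+p_*)\exp(O(\log^2\ell))=o(\theta n)$.
\end{proof}

\subsection{A short description of the optimizer}
The matrix $M_0$ depends on the whole graph. We now describe it on $L$ using $\mathcal N$ and few additional bits.

Write $M_0=\sum_{r\le n}f_rf_r^T$ with $f_r\in U_0$. By~\eqref{eq:trace}, $\sum_r\|f_r\|^2=O(\ell)$. Let $g_r=\phi_k(B)v(f_r)$. Lemmas~\ref{lem:spec}(b) and~\ref{lem:sample}(a) give $\|f_r-g_r\|_L\le C\ell^{-2}\|f_r\|$. By~\eqref{eq:lip}, $|M_0-\sum_rg_rg_r^T|_\Q=O(1/\ell)$.

Apply the Johnson--Lindenstrauss lemma~\cite{Ach} to the vectors $((g_r)_i)_{r\le n}$, $i\in L$. It gives a matrix with $m=O(\ell^5)$ rows and entries $\pm m^{-1/2}$ that preserves each of their Euclidean inner products to within $\ell^{-2}$ times the product of the two lengths. By~\eqref{eq:lip}, the resulting Gram matrix differs from $\sum_rg_rg_r^T$ by at most $\kappa\ell^{-2}\sum_r\|g_r\|_L^2=O(1/\ell)$ in $|\cdot|_\Q$. By linearity, its $m$ coordinate vectors have the form $\phi_k(B)v$ with $v\in V$ and $\|v\|\le n$.

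Round these $m$ vectors $v$, and also $v(b)$, to a fixed $n^{-3}$-net of the ball of radius $n$ in $V$. Round $\beta$ to a multiple of $1/n$. As $\|\cdot\|_L\le\theta^{-1/2}\|\cdot\|$, rounding causes an error $o(1)$. The rounded values form an index $J$ in a fixed set whose cardinality has logarithm
\[
O(\ell^6(1+\dim V))=o(\theta n).
\]
Give $J$ a default value if any of the preceding high-probability events fails.

We have constructed a matrix $\hat M$ on $L\times L$, a vector $\hat b$ on $L$, and a number $\hat\beta$, all functions of $(L,\mathcal N,J)$. With high probability,
\begin{equation}\label{eq:compress}
|M_0-\hat M|_\Q+\|b-\hat b\|_L+|\beta-\hat\beta|=o(1).
\end{equation}
Lemma~\ref{lem:info} and the bound on the range of $J$ give
\begin{equation}\label{eq:info}
I(x_L;\mathcal N,J\mid L)=o(\theta n).
\end{equation}

\subsection{Symmetry and neutrality}
For $\xi\in\{\pm1\}^L$, let $s_\xi=\xi*h/\|h\|$ on $L$. Let $\hat q$ be the maximizer in $\Psi(\hat M)$, and define
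\[
G(\xi)\triangleq\Psi(\hat M+\hat bs_\xi^T+s_\xi\hat b^T+\hat\beta s_\xi s_\xi^T),\qquad H(\xi)\triangleq\hat q(s_\xi s_\xi^T).
\]

\begin{Lemma}\label{lem:sym}
With high probability, $G(-x_L)\le G(x_L)+o(1)$ and $H(x_L)=o(1)$.
\end{Lemma}
\begin{proof}
Both functions are determined by $(L,\mathcal N,J)$. Consider a value of this triple for which $\theta n/2\le|L|\le2\theta n$ and $\|\hat b\|_L,|\hat\beta|\le C$. These conditions hold with high probability. By~\eqref{eq:lip}, changing at most $t^2|L|$ entries of $\xi$ changes $G$ and $H$ by at most $Ct$.

Let $\xi$ be uniform. By symmetry, $G(-\xi)\le G(\xi)$ with probability at least $1/2$. Since $\hat q$ has no diagonal mass, $\E H(\xi)^2\le C\sum_{i,j}\hat q_{ij}^2\le C/(\theta n)$. For fixed $t>0$, the set
\[
\Omega=\{\xi:G(-\xi)\le G(\xi),\ |H(\xi)|\le t\}
\]
therefore has measure at least $1/3$. Let $\mathcal B$ be the set of points at Hamming distance more than $t^2|L|$ from $\Omega$. Concentration on the cube~\cite{McD} bounds the product of the measures of $\Omega$ and $\mathcal B$ by $e^{-t^4|L|/2}$. So $\mathcal B$ has measure at most $3e^{-t^4\theta n/4}$. For all other values of the triple, set $\mathcal B=\emptyset$.

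Compare the true law with the law in which $x_L$ is independent of $(\mathcal N,J)$ given $L$. Data processing for the event $x_L\in\mathcal B$, together with~\eqref{eq:info}, gives
\[
\Prob(x_L\in\mathcal B)\le\frac{I(x_L;\mathcal N,J\mid L)+\log2}{t^4\theta n/4-\log3}=o(1).
\]
Outside $\mathcal B$ both claims hold with error $Ct$, and $t>0$ was arbitrary.
\end{proof}

\subsection{The community direction receives constant weight}
Lemma~\ref{lem:sample}(a) gives $\|u-s\|_L=o(1)$. Let $M'$ be~\eqref{eq:blocks} with $b$ replaced by $-b$. It is the conjugate of $M^*$ by the reflection in $u^\perp$, so it is feasible and has the same trace and Frobenius norm. By~\eqref{eq:lip} and~\eqref{eq:compress},
\[
\Psi(M^*)=G(x_L)+o(1),\qquad\Psi(M')=G(-x_L)+o(1).
\]
Strong convexity of $F$ and Lemma~\ref{lem:sym} now give
\[
4\|b\|^2=\frac{\|M'-M^*\|_F^2}{2n^2}\le F(M')-F(M^*)\le o(1).
\]

The distribution $\hat q$ is the information projection onto the convex set $\Q$ of the distribution proportional to $\nu_{ij}e^{\hat M_{ij}}$. Csisz\'ar's Pythagorean inequality~\cite{Csi} therefore reads
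\[
q(\hat M)-D(q\|\nu)\le\Psi(\hat M)-D(q\|\hat q)\qquad(q\in\Q).
\]
Combine it with the Gibbs variational formula and Hoeffding's lemma, using $|s_is_j|\le K^2$. For $t\ge0$ this gives
\[
tH(x_L)\le\Psi(\hat M+tss^T)-\Psi(\hat M)\le\log\sum_{i,j}\hat q_{ij}e^{ts_is_j}\le tH(x_L)+\frac{K^4t^2}2,
\]
where the lower bound comes from choosing $q=\hat q$. Since $H(x_L)=o(1)$ and $\|b\|_L=o(1)$, for bounded $t$ we obtain
\begin{align*}
F(M_0+tuu^T)&\le F(M_0)-\sigma t+K^4t^2+o(1),\\
F(M^*)&\ge F(M_0)-\sigma\beta-o(1).
\end{align*}
Take $t=\sigma/(2K^4)$. Optimality of $M^*$ gives $\beta\ge\sigma/(4K^4)-o(1)=2\beta_0-o(1)$.

Finally, $(M^*/n)u=\beta u+b$. The component of $u$ orthogonal to $S$ thus has norm at most $\|b\|/(\beta-\beta_0)=o(1)$. As $\|u-s\|=o(1)$, the theorem follows.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Exact repair}
\begin{Lemma}\label{lem:cone}
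There is a constant $\alpha_0>0$ such that, on the event of Lemma~\ref{lem:conc}, every entrywise nonnegative $g$ supported on at most $\alpha_0n$ nodes satisfies $\|\Pi_{U'}(x*g)\|\le(1-8\rho)\|g\|$.
\end{Lemma}
\begin{proof}
Let $\|g\|=1$, $f=\Pi_{U'}(x*g)$, and $t=\|x*g-f\|$. We have $|\langle x*g,s\rangle|\le K\sqrt{\alpha_0}$. By Lemma~\ref{lem:spec}(a), some $v\in V$ therefore satisfies $\|f-v\|\le t_0\triangleq K\sqrt{\alpha_0}+o(1)$. Since $W$ and $g$ are entrywise nonnegative, $\|W(x*g)\|\le\|Wg\|$. The eigenvalues of $B$ on $U'$ are at least $2\eps/3$, so
\begin{align*}
\tfrac{2\eps}3(1-t)\le\|Bf\|&\le\|Wv\|+3t_0+o(1)\\
&\le\|Wg\|+t+4t_0+o(1)\\
&\le\|WXv\|+2t+5t_0+o(1).
\end{align*}
Lemma~\ref{lem:conc}(a) gives $\|WXv\|=o(1)$. For small $\alpha_0$ it follows that $t\ge\eps/8$. Hence $\|f\|=\sqrt{1-t^2}\le1-\eps^2/128=1-8\rho$.
\end{proof}

\begin{Lemma}\label{lem:repair}
Suppose $R\le n^{-1/K}$. There is a constant $\alpha_2>0$ such that, on the event of Lemma~\ref{lem:conc}, $\Phi(z)=x$ for every $z\in\{0,\pm1\}^n$ that differs from $x$ in at most $\alpha_2n$ entries. The same holds with $-x$ in place of $x$.
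\end{Lemma}
\begin{proof}
For a small constant $\alpha_1$, let $E=\{i:\zeta_i>\alpha_1\}$. Let $\mathcal F$ be the set of vectors $f$ with $|f_i|\le\hat h_i$ for all $i$ and $f_i=x_i\hat h_i$ for $i\notin E$.

If $f\in\mathcal F$, then $|f_i-x_i\hat h_i|\le C\zeta_i/\alpha_1$. Lemma~\ref{lem:conc}(b),(c) gives, uniformly in $i$,
\begin{equation}\label{eq:vote}
(Bf)_i=\frac{(Ax)_i}{\ell\hat h_i}+o(1)=\eps x_i\hat h_i+O(\zeta_i)+o(1).
\end{equation}
The constant in $O(\zeta_i)$ does not depend on $\alpha_1$. Using $\|B\zeta\|_\infty=o(1)$ again, induction gives $(B^rf)_i=\eps^rx_i\hat h_i+O(\zeta_i)+o(1)$ for $1\le r\le k_0$. Since $\phi_{k_0}(\eps)\ge1-\rho$, we can choose $\alpha_1$ so that
\begin{equation}\label{eq:saturate}
(1+4\rho)\,x_i(\phi_{k_0}(B)f)_i\ge(1+\rho)\hat h_i\qquad(f\in\mathcal F,\ i\notin E).
\end{equation}

Any $f$ with $|f_i|\le\hat h_i$ can be written uniquely as $f=f^\circ-x*g$, where $f^\circ\in\mathcal F$ and $g\ge0$ vanishes on $E$. Let $g'$ be the corresponding vector for $T(f)$, and put $\psi=(1+4\rho)\phi_{k_0}(B)(x*g)$. By~\eqref{eq:saturate}, $g_i'\le|\psi_i|$, and $g_i'=0$ unless $|\psi_i|\ge\rho\hat h_i$. If $g$ has at most $\alpha_0n$ nonzero entries, Lemma~\ref{lem:cone} and~\eqref{eq:filter} give
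\[
\|g'\|\le\|\psi\|\le(1+4\rho)(1-7\rho)\|g\|\le(1-3\rho)\|g\|.
\]
Moreover, $g'$ has at most $K\rho^{-2}\|g\|^2n$ nonzero entries.

For $f=z*\hat h$, the vector $g$ has at most $\alpha_2n$ nonzero entries and $\|g\|^2\le4K\alpha_2$. Choose $\alpha_2=\alpha_0\rho^2/(4K^2)$. The support condition then holds at every iteration, and $\|g\|$ decays geometrically. After $\lceil\ell^2\rceil$ iterations the bound on the support is below one, so the iterate lies in $\mathcal F$. By~\eqref{eq:vote} and Lemma~\ref{lem:conc}(d), $\Phi(z)=x$. The last claim holds because $\Phi$ is odd.
\end{proof}

By Theorem~\ref{thm:subspace}, the net contains some $f$ with $\|f-x*h\|\le2\alpha$. Its signs differ from $x$ in at most $4K\alpha^2n$ entries. Taking $4K\alpha^2\le\alpha_2$ makes $x$ a candidate. It passes the three tests of step 3 by Lemma~\ref{lem:repair}, Lemma~\ref{lem:spec}(a), and Theorem~\ref{thm:subspace}, since $\|\hat h-h\|=O(\ell^{-1/2})$.

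\subsection{The true labeling survives step 4}
Fix a $1/n$-net $\mathcal V$ of a ball of large constant radius in $V$. It does not depend on $x$, and $(\log|\mathcal V|)/n$ is negligible. By Hoeffding's inequality, with high probability all the vectors
\begin{equation}\label{eq:patterns}
\sign v\quad\text{and}\quad(\sign v)*\sign(h-|v|),\qquad v\in\mathcal V,
\end{equation}
have negligible inner product with $x$. Here $|v|$ is taken entrywise.

Let $z\in\mathcal C\setminus\{\pm x\}$. The second test and Lemma~\ref{lem:spec}(a) give
\begin{equation}\label{eq:other}
z*h=v+\tau\,x*h+e,\qquad v\in\mathcal V,\quad\|e\|\le2\ell^{-1/3},
\end{equation}
where $\tau=\langle z*h,x*h\rangle/\|h\|^2+o(1)$. By the first test and Lemma~\ref{lem:repair}, $z$ differs from each of $\pm x$ in more than $\alpha_2n$ entries. So $|\tau|\le1-\alpha_3$ for a constant $\alpha_3\in(0,1/4)$. For all but an $O(\ell^{-2/3})$ fraction of the nodes,
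\[
|v_i/h_i-(z_i-\tau x_i)|<\alpha_3.
\]

Suppose $|\tau|\ge1/4$. Checking the cases $z_i=x_i$ and $z_i=-x_i$ shows that $\sign(v_i)\sign(h_i-|v_i|)=\sign(\tau)x_i$ at each of these nodes. This contradicts~\eqref{eq:patterns}. Hence $|\tau|<1/4$, and $z_i=\sign v_i$ at each of these nodes. By~\eqref{eq:patterns}, $|\langle z,x\rangle|=O(\ell^{-2/3})$, which is below $\ell^{-3/5}$ for large $n$. Thus $x$ is returned.

\subsection{List size and running time}
Let $z_1,\dots,z_m$ be returned vectors that are distinct up to sign. The third test and Cauchy--Schwarz give
\[
\frac m2\le\Tr\Big(\Pi_{S'}\sum_r\frac{z_rz_r^T}n\Big)\le\sqrt{\dim S}\,\sqrt{m+m^2\ell^{-6/5}}.
\]
Since $\dim S=O(\ell)$, this implies $m\le8\dim S$ for large $n$. The list has at most $16\dim S$ members.

The function $\Psi$ and a subgradient can be evaluated by concave maximization over the polytope $\Q$. By~\eqref{eq:trace}, the program~\eqref{eq:program} may be restricted to a bounded set, and the ellipsoid method solves it to additive error $1/n$ in polynomial time. By strong convexity, the computed $M/n$ is within $O(n^{-1/2})$ of $M^*/n$ in Frobenius norm. It satisfies~\eqref{eq:trace} and $(M/n)u=\beta u$ up to $o(1)$, which is all that was used. The net in step 2 can be taken to be a grid with $C^{\dim S}=n^{O(1)}$ points. The remaining operations take polynomial time.

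\section{Proof of Corollary~\ref{cor}}\label{app:cor}
We may assume $t\le2\log_2\ell$. One revealed label eliminates $-x$. Any other incorrect member of the list agrees with all $t$ labels with probability at most $((1+\ell^{-3/5})/2)^t=(1+o(1))2^{-t}$. A union bound gives error probability $O(\ell2^{-t})+o(1)=o(1)$.

If $w$ is known, return a member of the list that minimizes $\|W(z*h)\|$. For $z=\pm x$ this quantity is $o(1)$. For any other member, use~\eqref{eq:other}. Since $|\tau|<1/4$, we have $\|v\|\ge c$. Both $z*h$ and $x*h$ are within $o(1)$ of $U$, so $v$ is as well. By Lemma~\ref{lem:spec}(a),
\[
\|W(z*h)\|=\|Bv\|+o(1)\ge\tfrac\eps2\|v\|-o(1),
\]
which is bounded away from zero. The minimizer is therefore $\pm x$.

\begin{thebibliography}{99}
\bibitem{ABH} E. Abbe, A. S. Bandeira, and G. Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, 2016.
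\bibitem{MNS} E. Mossel, J. Neeman, and A. Sly, ``Consistency thresholds for the planted bisection model,'' \emph{STOC}, 2015.
\bibitem{HWX} B. Hajek, Y. Wu, and J. Xu, ``Achieving exact cluster recovery threshold via semidefinite programming,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{AS} E. Abbe and C. Sandon, ``Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery,'' \emph{FOCS}, 2015.
\bibitem{AS2} E. Abbe and C. Sandon, ``Recovering communities in the general stochastic block model without knowing the parameters,'' \emph{NeurIPS}, 2015.
\bibitem{EN} M. Esmaeili and A. Nosratinia, ``Community detection with known, unknown, or partially known auxiliary latent variables,'' arXiv:2301.04088, 2023.
\bibitem{PP} S. P\'ech\'e and V. Perchet, ``Robustness of community detection to random geometric perturbations,'' \emph{NeurIPS}, 2020.
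\bibitem{ABD} K. Avrachenkov, A. Bobu, and M. Dreveton, ``Higher-order spectral clustering for geometric graphs,'' \emph{J. Fourier Anal. Appl.}, 2021.
\bibitem{AL} W. Anan and G. Liu, ``Community recovery on noisy stochastic block models,'' arXiv:2505.08251, 2025.
\bibitem{GNW} J. Gaudio, X. Niu, and E. Wei, ``Exact community recovery in the geometric SBM,'' \emph{SODA}, 2024.
\bibitem{GJ} J. Gaudio and A. Jin, ``Exact recovery in the geometric hidden community model,'' arXiv:2601.17591, 2026.
\bibitem{FK} U. Feige and J. Kilian, ``Heuristics for semirandom graph problems,'' \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{BJK} A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska, ``On the robustness of spectral algorithms for semirandom stochastic block models,'' arXiv:2412.14315, 2024.
\bibitem{LM} A. Liu and A. Moitra, ``Minimax rates for robust community detection,'' arXiv:2207.11903, 2022.
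\bibitem{MMV} K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, ``Constant factor approximation for balanced cut in the PIE model,'' \emph{STOC}, 2014.
\bibitem{KTW} M. Kapralov, L. Trevisan, and W. Wrzos-Kaminska, ``Recovering communities in structured random graphs,'' arXiv:2601.16910, 2026.
\bibitem{CSV} M. Charikar, J. Steinhardt, and G. Valiant, ``Learning from untrusted data,'' \emph{STOC}, 2017.
\bibitem{HR} G. Hinton and S. Roweis, ``Stochastic neighbor embedding,'' \emph{NeurIPS}, 2002.
\bibitem{HST} M. Hardt, N. Srivastava, and M. Tulsiani, ``Graph densification,'' \emph{ITCS}, 2012.
\bibitem{TTV} L. Trevisan, M. Tulsiani, and S. Vadhan, ``Regularity, boosting, and efficiently simulating every high-entropy distribution,'' \emph{CCC}, 2009.
\bibitem{Kolla} A. Kolla, ``Spectral algorithms for unique games,'' \emph{CCC}, 2010.
\bibitem{ABS} S. Arora, B. Barak, and D. Steurer, ``Subexponential algorithms for unique games and related problems,'' \emph{FOCS}, 2010.
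\bibitem{RZ} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' \emph{AISTATS}, 2016.
\bibitem{KL} M. Kim and J. Leskovec, ``Multiplicative attribute graph model of real-world networks,'' \emph{Internet Math.}, 2012.
\bibitem{BvH} A. S. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, 2016.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{DK} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, 1970.
\bibitem{Ach} D. Achlioptas, ``Database-friendly random projections: Johnson--Lindenstrauss with binary coins,'' \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem{McD} C. McDiarmid, ``Concentration,'' in \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, Springer, 1998.
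\bibitem{Csi} I. Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, 1975.
\end{thebibliography}

\end{document}
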